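# A Short Proof of the Log-Log Convergence Rate of Empirical DPO-Mix-R

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider empirical DPO-Mix-R on a tabular bandit with rewards in $[0,1]$ and conditionally centered sub-Gaussian gradient noise of small scale $\sigma$. Claude Opus 4.8, GPT 5.5 and Shi proved, under a fourth-moment stability assumption, that the root-mean-square error is $O(\sigma)$ after $O(\log\log(1/\sigma))$ steps. We give a shorter proof of their theorem with the same hypotheses, the same range of horizons and a smaller constant. After rescaling, the next error is at most the average of the squared current error and the noise, so a single tail recursion replaces the analysis of separate phases. Jensen's inequality, applied to the same average, verifies the stability assumption at log-log horizons for small $\sigma$.

**Summary of the simplification.** Shi, Zhou and Du [2] introduced DPO-Mix-R and obtained root-mean-square error at most $14\sigma$ at time $\lfloor\log(1/\sigma)\rfloor$, for $\sigma<1/576$. The log-log refinement [1] restricts the trajectory to a good event, bounds the hitting time of an intermediate threshold, passes to a second threshold, and proves that the error stays below it.

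Here we use
$$z_{t+1}\le\frac{z_t^2+w_t}{2},\qquad\text{and hence}\qquad \mathbb P(z_{t+1}>u)\le\mathbb P(z_t>\sqrt u)+\mathbb P(w_t>u),$$
where $z_t$ and $w_t$ are the rescaled error and noise. Iterating the second inequality back to time zero takes three sentences (Lemma 2). It replaces Lemmas 2 and 3 of [1] and the descent and lock-in arguments of its Lemma 4. The theorem then follows from one second-moment computation. Sections 1–3 set out the hypotheses, and Section 5 is needed only for the corollary, where it replaces the moment estimate that [1] imports from [2].

The scaling by $2K$, the parameters in the theorem and the final use of Cauchy–Schwarz come from [1]. Lemma 1 and the idea of an induction over higher moments come from [2]. Bounding a perturbed quadratic iteration by the larger of a transient and a noise level is familiar for deterministic Newton iteration; see [3, Theorem 5.7].

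## 1 Setup and notation

There are $A$ actions, forming a set $\mathcal Y$, with rewards $r(a)\in[0,1]$. Write
$$r_{ab}:=r(a)-r(b),\qquad I:=\mathcal Y\times\mathcal Y,\qquad P:=|I|.$$
The policy is $\pi_\theta(a)\propto e^{\theta_a}$, and $\beta>0$ is the regularization coefficient. With $q_t:=\log(\pi_{\theta^{(t)}}/\pi_{\rm ref})$, the error at time $t$ is
$$\delta_t(a,a'):=r_{aa'}-\beta\big(q_t(a)-q_t(a')\big).$$
The norm $\|\cdot\|_\infty$ is taken over $I$. Training starts from $\pi_{\rm ref}$, which gives $\|\delta_0\|_\infty\le1$.

We denote by $\mathcal F_t$ the history that determines $\theta^{(0)},\dots,\theta^{(t)}$. The letter $\sigma>0$ is reserved for the noise scale, and $s(x):=(1+e^{-x})^{-1}$ is the logistic function.

## 2 The exact-gradient step

The mixed sampler of [2] gives the pair $(a,b)$ weight $2+e^{r_{ab}}+e^{-r_{ab}}=1/s'(r_{ab})$. The exact gradient is therefore
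$$g^{(t)}_a=-\beta\sum_{b\in\mathcal Y}\frac{s(r_{ab})-s\big(r_{ab}-\delta_t(a,b)\big)}{s'(r_{ab})}. \tag{1}$$
The learning rate is $\eta=1/(\beta^2A)$. Let $\delta^{\rm ex}_{t+1}$ be the error of the parameter $\theta^{(t)}-\eta g^{(t)}$. It is $\mathcal F_t$-measurable. Put
$$K:=\frac{\sup_x|s''(x)|}{\min_{|x|\le1}s'(x)}=\frac{1}{6\sqrt3\,s'(1)}<0.49. \tag{2}$$

The bound (4) below is a hypothesis of the theorem in [1]. We recall its derivation for completeness.

**Lemma 1** (Quadratic step, after [2]). *For every $(a,a')\in I$,*
$$|\delta^{\rm ex}_{t+1}(a,a')|\le\frac K{2A}\sum_{b\in\mathcal Y}\big(\delta_t(a,b)^2+\delta_t(a',b)^2\big). \tag{3}$$
*In particular,*
$$\|\delta^{\rm ex}_{t+1}\|_\infty\le K\|\delta_t\|_\infty^2. \tag{4}$$

*Proof.* By Taylor's theorem, the summand in (1) equals $\delta_t(a,b)-R(a,b)$, where $|R(a,b)|\le K\delta_t(a,b)^2/2$. Thus
$$\delta^{\rm ex}_{t+1}(a,a')=\delta_t(a,a')-\frac1A\sum_b\big(\delta_t(a,b)-\delta_t(a',b)\big)+\frac1A\sum_b\big(R(a,b)-R(a',b)\big).$$
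The first two terms cancel because $\delta_t(a,b)-\delta_t(a',b)=\delta_t(a,a')$. □

## 3 Noise and stability conditions

The empirical update is $\theta^{(t+1)}=\theta^{(t)}-\eta G^{(t)}$, where $G^{(t)}$ estimates $g^{(t)}$. Set
$$\xi_t(a):=\frac{G^{(t)}_a-g^{(t)}_a}{\beta A},\qquad \nu_t(a,a'):=\xi_t(a)-\xi_t(a').$$
Then
$$\delta_{t+1}=\delta^{\rm ex}_{t+1}+\nu_t. \tag{5}$$

Throughout, we impose the noise conditions of [1]. For constants $c_0,c_2>0$ and all $t\ge0$, $i\in I$ and $u>0$,
$$\mathbb E[\nu_t(i)\mid\mathcal F_t]=0,\qquad \mathbb E[\nu_t(i)^2\mid\mathcal F_t]\le c_2\sigma^2, \tag{6}$$
$$\mathbb P\big(|\nu_t(i)|>u\mid\mathcal F_t\big)\le2e^{-u^2/(c_0\sigma^2)}. \tag{7}$$

For example, suppose $\mathbb E[e^{\lambda\xi_t(a)}\mid\mathcal F_t]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Cauchy–Schwarz gives $\mathbb E[e^{\lambda\nu_t(i)}\mid\mathcal F_t]\le e^{2\lambda^2\sigma^2}$, so (6) and (7) hold with $c_2=4$ and $c_0=8$.

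The theorem of [1] has one further hypothesis, which we assume only where it is named.

**Assumption 1** (Fourth-moment stability). *There is a finite constant $B_4$, independent of $\sigma$, with $\mathbb E\,\delta_t(i)^4\le B_4^4$ for all $i\in I$ and all $t$ up to the horizon $H$.*

## 4 Averaging and the tail recursion

Let $z_t:=2K\|\delta_t\|_\infty$ and $w_t:=4K\|\nu_t\|_\infty$. By (4) and (5), every sample path satisfies
$$z_{t+1}\le\frac{z_t^2+w_t}{2},\qquad z_0\le2K. \tag{8}$$

**Lemma 2** (Tail bound). *If $t\ge0$ and $(2K)^{2^t}\le4K\varepsilon\le1$, then*
$$\mathbb P\big(\|\delta_t\|_\infty>2\varepsilon\big)\le2Pt\,e^{-\varepsilon^2/(c_0\sigma^2)}.$$

*Proof.* An average exceeds $u$ only if one of its terms does, so for $u\in[4K\varepsilon,1]$ and $j\ge0$, (8), (7) and a union bound over $I$ give
$$\mathbb P(z_{j+1}>u)\le\mathbb P(z_j>\sqrt u)+2P\,e^{-\varepsilon^2/(c_0\sigma^2)}.$$
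The interval $[4K\varepsilon,1]$ is closed under square roots, so $t$ applications yield
$$\mathbb P(z_t>4K\varepsilon)\le\mathbb P\big(z_0^{2^t}>4K\varepsilon\big)+2Pt\,e^{-\varepsilon^2/(c_0\sigma^2)}.$$
The probability on the right is zero because $z_0\le2K$. □

## 5 Verifying moment stability

This section is not used in Theorem 1. It shows that Assumption 1 holds automatically at the horizons of Corollary 1.

**Lemma 3** (Moment bound). *Let $n\ge1$ and $t\ge0$ be integers with $n2^{t+1}c_0\sigma^2\le1$. Then, for every $i\in I$,*
$$\mathbb E\,\delta_t(i)^{2n}\le\max\Big\{(2K)^{2n(2^t-1)},\ 2\,n!\,(4c_0\sigma^2)^n\Big\}. \tag{9}$$

*Proof.* Using (3) in place of (4) gives the coordinate form of (8):
$$2K|\delta_{j+1}(a,a')|\le\frac1{4A}\sum_b\Big[\big(2K\delta_j(a,b)\big)^2+\big(2K\delta_j(a',b)\big)^2\Big]+\frac12\cdot4K|\nu_j(a,a')|.$$
The weights on the right sum to one. Integrating (7) gives, for integers $m\ge1$,
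$$\mathbb E\big(4K\nu_j(i)\big)^{2m}\le\mu_m:=2\,m!\,(16K^2c_0\sigma^2)^m.$$
By Jensen's inequality, $M_j(m):=\max_i\mathbb E(2K\delta_j(i))^{2m}$ therefore satisfies
$$M_{j+1}(m)\le\tfrac12M_j(2m)+\tfrac12\mu_m\le\max\{M_j(2m),\mu_m\}.$$
For $n<m\le2^{t-1}n$ we have $\mu_m/\mu_{m-1}\le4mc_0\sigma^2\le1$, and so $\mu_m\le\mu_n$. Applying the recursion $t$ times gives
$$M_t(n)\le\max\{M_0(2^tn),\mu_n\}\le\max\{(2K)^{2^{t+1}n},\mu_n\}.$$
Divide by $(2K)^{2n}$. □

## 6 Main theorem

**Theorem 1** (Log-log transient). *Let $H\ge1$ be an integer. Suppose that (4)–(7) and Assumption 1 hold, that $\|\delta_0\|_\infty\le1$, and that $\sigma<B_4$. Define*
$$p:=\frac{\sigma^4}{B_4^4},\qquad \rho:=\sqrt{c_0\log\frac{2PH}{p}},\qquad \varepsilon:=\rho\sigma,$$
*and suppose that*
$$2\sqrt{K\varepsilon}<1,\qquad H\ge2+\left\lceil\log_2\frac{\log\big(1/(2\sqrt{K\varepsilon})\big)}{\log\big(1/(2K)\big)}\right\rceil. \tag{10}$$
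*Then, for every $i\in I$,*
$$\sqrt{\mathbb E\,\delta_H(i)^2}\le C\sigma,\qquad C^2=c_2+1+16K^2\rho^4\sigma^2. \tag{11}$$

This implies Theorem 1 of [1], whose constant is $C^2=2c_2+1+32K^2\rho^4\sigma^2$. The additional condition $4K\varepsilon^2\le\varepsilon$ listed there follows from (10).

*Proof.* Since $H$ is an integer, (10) is equivalent to
$$(2K)^{2^{H-1}}\le4K\varepsilon<1. \tag{12}$$
By Lemma 2, the event $E:=\{\|\delta_{H-1}\|_\infty\le2\varepsilon\}$ has $\mathbb P(E^c)\le2PHe^{-\rho^2/c_0}=p$.

The variable $\delta^{\rm ex}_H(i)\mathbf 1_E$ is $\mathcal F_{H-1}$-measurable, and by (4) its absolute value is at most $4K\varepsilon^2$. By (6), it is orthogonal to $\nu_{H-1}(i)$. Using (5) on $E$ and Cauchy–Schwarz on $E^c$, we obtain
$$\begin{aligned}
\mathbb E\,\delta_H(i)^2
&=\mathbb E\big[\delta^{\rm ex}_H(i)^2\mathbf 1_E\big]+\mathbb E\big[\nu_{H-1}(i)^2\mathbf 1_E\big]+\mathbb E\big[\delta_H(i)^2\mathbf 1_{E^c}\big]\\
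&\le16K^2\varepsilon^4+c_2\sigma^2+B_4^2\sqrt p\;=\;C^2\sigma^2. \qquad\square
\end{aligned}$$

**Corollary 1** (A deterministic log-log horizon). *Fix $A$, $c_0$, $c_2$, $B_4\ge1$ and $C_H\ge2$. Consider empirical DPO-Mix-R as in Sections 1–3, with noise satisfying (6) and (7). For all $\sigma$ below a positive threshold depending only on the fixed constants, the horizon*
$$H=\left\lceil C_H\log\log\frac{e^e}{\sigma}\right\rceil$$
*meets every hypothesis of Theorem 1, including Assumption 1. Hence (11) holds, with $C^2\to c_2+1$ as $\sigma\to0$.*

*Proof.* Put $\ell:=\log(e^e/\sigma)$ and $\gamma:=C_H\log2>1$, so that $\ell^\gamma\le2^H\le2\ell^\gamma$. Let $\sigma\to0$.

Since $2^H\sigma^2\to0$, Lemma 3 with $n=2$ eventually applies at every $t\le H$ and gives
$$\mathbb E\,\delta_t(i)^4\le\max\{1,64c_0^2\sigma^4\}=1.$$
This proves Assumption 1.

Next, $\rho^2=\Theta(\ell)$. Thus $\varepsilon\to0$, $\rho^4\sigma^2\to0$, and eventually $\varepsilon\ge\sigma$. Finally, $(2K)^{2^{H-1}}\le(2K)^{\ell^\gamma/2}=o(\sigma)$ because $\gamma>1$. So (12), and with it (10), holds for small $\sigma$. □

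*Remark 1* (A direct bound at short horizons). If only the log-log rate is wanted, Lemma 3 is already a complete proof. Its case $n=1$ reads
$$\sqrt{\mathbb E\,\delta_t(i)^2}\le\max\big\{(2K)^{2^t-1},\ \sqrt{8c_0}\,\sigma\big\}\qquad\text{whenever }2^{t+1}c_0\sigma^2\le1.$$
This bound needs neither an exceptional event nor Assumption 1, and it does not depend on $A$.

For instance, take $c_0=8$, $\sigma\le1/100$ and $t=\lceil\log_2\log(1/\sigma)\rceil+6$. Then
$$2^{t+1}c_0\sigma^2\le2048\,\sigma^2\log(1/\sigma)<1,\qquad (2K)^{2^t-1}\le0.98^{63\log(1/\sigma)}\le\sigma,$$
so the root-mean-square error is at most $8\sigma$. Theorem 1 also covers, under Assumption 1, the longer horizons permitted by (10).

## References

[1] Claude Opus 4.8, GPT 5.5, and Ruizhe Shi. An improved analysis of the empirical convergence rate of DPO-Mix-R. Note, June 30, 2026.

[2] Ruizhe Shi, Runlong Zhou, and Simon S. Du. The crucial role of samplers in online direct preference optimization. *International Conference on Learning Representations*, 2025. arXiv:2409.19605.

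[3] Gregorio Malajovich. Newton iteration, conditioning and zero counting. arXiv:1211.2120, 2012.
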